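\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{A Short Proof for Optimal Slotted ALOHA with a Delivery Deadline and Multiple-Packet Reception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Suppose that $N$ saturated users run slotted ALOHA without retransmissions, that the receiver decodes up to $M$ simultaneous packets ($1\leq M<N$), and that a packet expires $D\geq1$ slots after it reaches the head of its queue.
Zhang, Lo, Shu and Li showed that exactly one common transmission probability maximizes the successful delivery probability (SDP).
They characterized it as the only root in $(0,1)$ of an explicit equation, and gave a fixed-point iteration for it.
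We give a short, self-contained proof of these results.
The SDP is the probability of an event on $N+D-1$ coins, and an extra head can help only if there are fewer than $M$ other heads, while it can hurt only if there are at least $M$.
This observation gives uniqueness without any binomial identity or slope estimate.
The same coins exhibit the iteration map as a ratio of two conditional means, which yields monotone convergence from every initial point in $(0,1)$.
\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\subsection{Motivation}
In the slotted version of ALOHA~\cite{Abramson70}, the basic design choice is the probability $\tau$ with which a user transmits in a slot.
When packets have a deadline, a small $\tau$ lets them expire unsent, whereas a large $\tau$ makes them collide.
{\em Multiple-packet reception} (MPR) shifts this balance, because the receiver tolerates a limited number of simultaneous packets.

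Zhang, Lo, Shu and Li~\cite{ZLSL17} solved the resulting optimization problem for $N$ saturated users, any MPR capability $1\leq M<N$ and any deadline $D\geq1$.
Their main theorem says that the {\em successful delivery probability} (SDP) has a unique maximizer, which is the only solution in $(0,1)$ of an equation $H_1(\tau)=H_2(\tau)$.
Their proof separates the slopes of the two sides through a sequence of calculations.
We are interested here in a direct reason why the SDP has a single peak.

\subsection{Contribution}
We work in the model of~\cite{ZLSL17}, recalled in Section~2, and allow all integers $1\leq M<N$ and $D\geq1$.
The results on uniqueness and on the iteration are due to~\cite{ZLSL17}; what we add is a simpler way to prove them.
\begin{itemize}
\item We prove the main theorem~\cite[Theorem~4]{ZLSL17} by asking when a single transmission decision changes the fate of a packet.
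The answer shows that the derivative of the SDP, divided by a positive factor, is a sum of terms that are all nonincreasing.
We never need to count these terms or to evaluate their sum.
\item We prove the convergence of the fixed-point iteration~\cite[Theorem~5]{ZLSL17} by writing its map as a nondecreasing mean divided by a nonincreasing one.
This replaces the appendix of~\cite{ZLSL17}, and applies to every initial point in $(0,1)$.
\end{itemize}
The runtime estimation of $N$, which is also studied in~\cite{ZLSL17}, is outside our scope.

\subsection{Related work}
Bae~\cite{Bae13} treated the case $M=1$.
Bae, Choi and Alfa~\cite{BaeMPR14} treated $D=1$, subject to a slope condition that they verified for $M\leq3$.
The closest work to ours is~\cite{ZLSL17}, where the general case is deduced from the inequalities $H_1'<N-1<H_2'$.
The first of these rests on a recursively proved binomial identity and two auxiliary functions, and the second on a further auxiliary function.
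Our proofs use neither inequality.
We do retain from~\cite{ZLSL17} the functions $H_1,H_2$, the variable $\tau/(1-\tau)$, and the standard last step that iterates a monotone map.

For related problems, K\"onig and Kwofie~\cite[Lemma~1.14]{KK23} proved that the throughput has a unique maximizer in the Poisson limit, and Minero et al.~\cite{MFT09} analyzed random access by writing binomial sums as incomplete beta functions.
That representation, together with the theorem that a log-concave density has a log-concave survival function~\cite{BB05}, offers another route to uniqueness.
It imports both facts, however, and leaves the iteration to be handled separately.

The tools that we use are classical, and are proved where they are needed.
Formula~\eqref{eq:pivot} is that of Margulis~\cite{Margulis74} and Russo~\cite{Russo81}, in its signed form for events that are not monotone.
The division that follows it is the usual proof of Descartes' rule for one sign change; Pe\~na et al.~\cite{PLN14} exploit such sign patterns in multi-player games.
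Lemma~\ref{lemma:g} uses the familiar relation between the mean and the variance in an exponential family.
We know of no earlier application of these arguments to the present problem.

Section~2 recalls the model, Section~3 contains the proofs, and Section~4 concludes.
The Appendix, on which nothing else depends, recovers the slope condition of~\cite{BaeMPR14}.

\section{System Model}
The assumptions are those of~\cite{ZLSL17}.
\begin{enumerate}
\item A slotted channel is shared by $N\geq2$ users whose queues never empty. Sending a packet takes one slot.
\item In every slot, every user transmits with the same probability $\tau\in[0,1]$. All these decisions are independent.
\item The packets in a slot are all decoded if they number at most $M$, and are all lost otherwise. Here $1\leq M<N$.
\item A packet is sent at most once. It counts as delivered if it is decoded within $D\geq1$ slots of reaching the head of its queue.
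\end{enumerate}

\section{Optimal Transmission Probability}
Fix a packet, and toss $L:=N+D-1$ independent coins, each showing heads with probability $\tau$.
The first $D$ of them, the {\em own coins}, stand for the decisions of the sender in the slots before the deadline.
The other $N-1$ stand for the decisions of the remaining users in the slot where the packet is sent.
Let $Z$ and $Y$ count the heads in the first and the second group, respectively.
Delivery corresponds to the event
\[
S:=\{Z\geq1,\ Y\leq M-1\},
\]
so the SDP is
\[
P_D(\tau):=\PP(S)=\big(1-(1-\tau)^D\big)\,\PP(Y\leq M-1).
\]
In particular $P_D(0)=P_D(1)=0$, since $M<N$.

For $0<\tau<1$, write $r:=\tau/(1-\tau)$, which is strictly increasing in $\tau$.
The two functions of~\cite{ZLSL17} are
\begin{align}
H_1(\tau)&:=\EE[Y\mid Y\leq M-1]
=\frac{\sum_{i=0}^{M-1}i\binom{N-1}{i}r^i}{\sum_{i=0}^{M-1}\binom{N-1}{i}r^i}, \label{eq:H1}\\
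H_2(\tau)&:=\tau\Big(N+D-1-\frac{D}{1-(1-\tau)^D}\Big). \label{eq:H2}
\end{align}

We begin with the shape of $P_D$.
Throughout, a sign is positive, zero or negative.

\begin{lemma}\label{lemma:sign}
For all integers $D\geq1$ and $1\leq M<N$, there is a point $\tau^*\in(0,1)$ such that $P_D'(\tau)$ has the sign of $\tau^*-\tau$ for every $\tau\in(0,1)$.
\end{lemma}
\begin{proof}
Identify an outcome with its set of heads.
If each coin $e$ is given a separate bias, then $\PP(S)$ is affine in that bias, with slope $\PP(S\mid e\text{ heads})-\PP(S\mid e\text{ tails})$.
The chain rule therefore gives
\begin{equation}
P_D'(\tau)=\sum_{e}\sum_{A\not\ni e}\Delta_e(A)\,\tau^{|A|}(1-\tau)^{L-1-|A|},
\label{eq:pivot}
\end{equation}
where $\Delta_e(A):=\mathbf{1}_S(A\cup\{e\})-\mathbf{1}_S(A)$.
Adding a head lowers neither $Y$ nor $Z$, so the nonzero terms are of two kinds.
\begin{itemize}
\item If $\Delta_e(A)=1$, then $A$ has $Y\leq M-1$ and fails because $Z=0$. Hence $|A|<M$.
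\item If $\Delta_e(A)=-1$, then $A\cup\{e\}$ has $Z\geq1$ and fails because $Y\geq M$. Hence $|A|\geq M$.
\end{itemize}
Now divide~\eqref{eq:pivot} by $\tau^M(1-\tau)^{L-1-M}$.
A term of the first kind becomes $r^{|A|-M}$, which is strictly decreasing in $\tau$.
A term of the second kind becomes $-r^{|A|-M}$, which is nonincreasing.
The first kind does occur: take $A=\emptyset$ and let $e$ be an own coin.
Thus the quotient is strictly decreasing on $(0,1)$.
It has a zero $\tau^*$ there by Rolle's theorem, because $P_D(0)=P_D(1)$.
\end{proof}

To obtain the main theorem of~\cite{ZLSL17}, it remains to recognize $H_1=H_2$ as the equation $P_D'=0$.

\begin{theorem}\label{thm:unique}
For all integers $D\geq1$ and $1\leq M<N$, the function $P_D$ has exactly one maximizer $\tau_D^{opt}$ on $[0,1]$.
It lies in $(0,1)$, and it is the only solution of $H_1(\tau)=H_2(\tau)$ in that interval.
\end{theorem}
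\begin{proof}
By Lemma~\ref{lemma:sign}, $\tau^*$ is the only maximizer.
An outcome with $j$ heads has probability $w=\tau^j(1-\tau)^{L-j}$, and $\tau(1-\tau)w'=(j-L\tau)w$.
Summing over $S$ gives
\begin{equation}
\tau(1-\tau)\frac{P_D'(\tau)}{P_D(\tau)}=\EE[Y+Z\mid S]-L\tau.
\label{eq:score}
\end{equation}
As $Y$ and $Z$ are independent, $\EE[Y\mid S]=H_1(\tau)$ and
\begin{equation}
\EE[Z\mid S]=\frac{\EE[Z]}{\PP(Z\geq1)}=L\tau-H_2(\tau).
\label{eq:Z}
\end{equation}
So the right side of~\eqref{eq:score} is $H_1(\tau)-H_2(\tau)$.
By Lemma~\ref{lemma:sign}, this difference has the sign of $\tau^*-\tau$.
\end{proof}

{\em Remark 1:}
The lower bound in~\cite{ZLSL17} follows at once.
Put $\tau_0:=1-\big(\frac{N-1}{N+D-1}\big)^{1/D}$.
By~\eqref{eq:H2}, $H_2(\tau)$ has the sign of $\tau-\tau_0$, while $H_1$ is zero for $M=1$ and positive for $M>1$.
Hence $\tau_D^{opt}=\tau_0$ if $M=1$, and $\tau_D^{opt}>\tau_0$ otherwise.

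\smallskip
We turn to the computation of $\tau_D^{opt}$.
The iteration proposed in~\cite{ZLSL17} is $x_{n+1}=g(x_n)$, where
\[
g(\tau):=\tau\,\frac{H_1(\tau)+1}{H_2(\tau)+1}.
\]

\begin{lemma}\label{lemma:g}
For all integers $D\geq1$ and $1\leq M<N$, we have $H_2+1>0$ on $(0,1)$, and $g$ is continuous and nondecreasing there.
\end{lemma}
\begin{proof}
On $S$, let $K\in\{1,\ldots,D\}$ be the position of the first head among the own coins, and put $\mu(\tau):=\EE[K\mid S]$.
Given $S$ and $K$, the $D-K$ later own coins are unconstrained, so $\EE[Z\mid S]=1+\tau(D-\mu(\tau))$.
Comparing with~\eqref{eq:Z}, we get $H_2(\tau)+1=\tau(N-1+\mu(\tau))>0$.
Thus $g$ is continuous, and
\begin{equation}
g(\tau)=\frac{1+H_1(\tau)}{N-1+\mu(\tau)}.
\label{eq:g}
\end{equation}

For finitely many constants $a_i>0$ and for $z>0$, consider the distribution with weights proportional to $a_iz^i$.
Its mean $m(z)=\sum_i ia_iz^i/\sum_i a_iz^i$ is nondecreasing in $z$, because
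\[
z\,m'(z)=\frac{\sum_i i^2a_iz^i}{\sum_i a_iz^i}-m(z)^2
\]
is its variance.
By~\eqref{eq:H1}, $H_1$ is such a mean with $z=r$.
Since $\PP(K=k\mid S)$ is proportional to $(1-\tau)^k$, $\mu$ is such a mean with $z=1-\tau$.
Hence the positive numerator of~\eqref{eq:g} is nondecreasing in $\tau$, and the positive denominator is nonincreasing.
\end{proof}

The next statement contains~\cite[Theorem~5]{ZLSL17}, which assumes $M>1$ and $\tau_0<x_0<1$.

\begin{theorem}\label{thm:iteration}
For all integers $D\geq1$ and $1\leq M<N$, and every $x_0\in(0,1)$, the iterates $x_{n+1}=g(x_n)$ converge monotonically to $\tau_D^{opt}$.
\end{theorem}
\begin{proof}
Since $H_2+1>0$, the difference $g(x)-x$ has the sign of $H_1(x)-H_2(x)$.
By the proof of Theorem~\ref{thm:unique}, this is the sign of $\tau^*-x$.
In particular, $\tau^*$ is the only fixed point of $g$ in $(0,1)$.
As $g$ is nondecreasing,
\begin{align*}
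x\leq g(x)\leq\tau^* &\quad\text{if } 0<x\leq\tau^*,\\
\tau^*\leq g(x)\leq x &\quad\text{if } \tau^*\leq x<1.
\end{align*}
The iterates are therefore monotone and stay between $x_0$ and $\tau^*$.
By continuity their limit is a fixed point, so it equals $\tau^*=\tau_D^{opt}$.
\end{proof}

{\em Remark 2:}
Suppose that we stop tossing the own coins at their first head.
Then~\eqref{eq:g} is the expected number of heads divided by the expected number of tosses, both conditioned on delivery.
The iteration of~\cite{ZLSL17} is thus the EM algorithm~\cite{DLR77} for estimating $\tau$ from the single observation that $S$ occurred.

{\em Remark 3:}
The monotonicity of $g$ is the subject of the appendix of~\cite{ZLSL17}.
In the arXiv version, step~(23) bounds $-(1-Dx+x)(1-x)^D$ from above by $-(1-Dx+x)$, but this inequality is reversed when $(D-1)x<1$.
Lemma~\ref{lemma:g} supplies the required monotonicity without that step.

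\section{Conclusion}
We have reproved, for saturated slotted ALOHA with $1\leq M<N$ and $D\geq1$, that the SDP has a unique maximizer, characterized by $H_1=H_2$, and that the iteration of Zhang et al.\ converges to it.
The SDP has a single peak because one threshold on the number of heads separates the outcomes that an extra head rescues from those that it spoils.
The iteration converges from every point of $(0,1)$ because each step moves toward the peak and, by the monotonicity of two conditional means, cannot pass it.

\appendix
\noindent\emph{The slope condition.}
The condition assumed in~\cite{BaeMPR14} and established in~\cite[Lemma~2]{ZLSL17} amounts to $H_1'<N-1$ on $(0,1)$.
We did not need it, but it also follows from the formulas above.

Let $F(\tau):=\PP(Y\leq M-1)$, the probability of an event on $N-1$ coins.
An extra head never creates this event, and destroys it exactly when there are $M-1$ other heads.
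With $c:=(N-1)\binom{N-2}{M-1}>0$, the derivations of~\eqref{eq:pivot} and~\eqref{eq:score} give
\begin{gather*}
F'(\tau)=-c\,\tau^{M-1}(1-\tau)^{N-1-M},\\
\tau(1-\tau)F'(\tau)/F(\tau)=H_1(\tau)-(N-1)\tau.
\end{gather*}
Hence $H_1(\tau)=(N-1)\tau-\tau h(\tau)$, where
\[
h(\tau):=\frac{c}{\sum_{i=0}^{M-1}\binom{N-1}{i}r^{\,i-M+1}}.
\]
No exponent of $r$ is positive, so $h>0$ is nondecreasing.
It follows that $H_1'=N-1-h-\tau h'<N-1$.

\end{document}
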